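\documentclass[reprint,amsmath,amssymb,aps,pra]{revtex4-2}
\usepackage{amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\head}[1]{\medskip\noindent\textbf{\textit{#1.}}\,---\,}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\kb}[2]{|#1\rangle\langle#2|}
\newcommand{\TO}{\mathrm{TO}}
\newcommand{\GPO}{\mathrm{GPO}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\mE}{\mathcal{E}}
\newcommand{\mH}{\mathcal{H}}
\newcommand{\mN}{\mathcal{N}}
\newcommand{\mS}{\mathcal{S}}
\newcommand{\mW}{\mathcal{W}}
\newcommand{\mbG}{\mathbb{G}}
\newcommand{\pD}{\overline{D}}
\newcommand{\sD}{\widetilde{D}}

\begin{document}

\title{Reliability of work extraction with small Gibbs-preserving gates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Gibbs-preserving operations extract work from coherent states more reliably than
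thermal operations: the two error exponents are given by the Petz and the
sandwiched R\'enyi divergences. The known protocol for the larger exponent breaks
time-translation symmetry on all copies jointly. We ask, for finite-dimensional
systems, how much of its advantage survives when thermal operations are
supplemented only by Gibbs-preserving gates of bounded size. If the energy gaps
are integer multiples of $\omega$, we show that repeated use of one explicit
two-qubit gate, depending only on $\omega$ and the temperature, attains the Petz
exponent for every state and every positive rate. If an ancilla in an energy
eigenstate may be borrowed and paid for, $O(n)$ uses suffice for $n$ copies,
whereas $o(n)$ uses of any finite gate set give no advantage. For arbitrary
Hamiltonians, unlimited use of a family of five-level gates reproduces the
one-shot performance of Gibbs-preserving operations up to $2k_BT\ln2$ of work,
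independently of the dimension and the error. We also identify the gates that
never improve an error exponent. They are exactly those that cannot increase the
star divergence, even when applied to a subsystem, and they include all gates that
create coherence without reading it. Finally, gates of bounded dimension never
generate all Gibbs-preserving operations.
\end{abstract}

\maketitle

\head{Introduction}%
Work extraction is usually studied in one of two models. Thermal operations (TO)
couple the system to a heat bath by an energy-conserving
unitary~\cite{Janzing,HO}. Gibbs-preserving operations (GPO) are only required to
preserve the thermal state. The optimal work per copy is the same in
both~\cite{Brandao}. Watanabe, Regula, Tomamichel, and Takagi recently separated
the two models by their reliability, the exponent with which the error decays at
a fixed rate~\cite{WRTT}. It is determined by the Petz R\'enyi divergence for GPO
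and by the smaller sandwiched R\'enyi divergence for TO. They read this as a
warning against using GPO as a model of thermodynamics.

Their optimal Gibbs-preserving protocol departs from thermal operations in two
ways. It breaks time-translation symmetry, and it does so on a system that grows
with the number of copies. A device that breaks the symmetry on two qubits is a
much weaker assumption than one that does so on a macroscopic system. We therefore
ask: \emph{which Gibbs-preserving gates must be added to thermal operations to
close the reliability gap, and can they be small?}

We show that a single two-qubit gate closes the gap whenever the energy gaps of
the system are multiples of the gate's frequency (Theorem~\ref{thm:two}). With a
borrowed ancilla, linearly many uses suffice and sublinearly many do not help
(Theorem~\ref{thm:count}). For any Hamiltonian, unlimited use of five-level gates
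brings the one-shot yield within two bits of that of GPO
(Theorem~\ref{thm:oneshot}). Breaking the symmetry is not enough in itself: a gate
helps if and only if it can increase the star divergence
(Theorem~\ref{thm:star}). None of this comes from a universal gate set, since
gates of bounded dimension cannot generate GPO (Theorem~\ref{thm:nogo}).

The closest earlier work concerns individual channels. Faist, Oppenheim, and
Renner found a Gibbs-preserving channel that creates coherence~\cite{FOR}. Tajima
and Takagi showed that this channel has a finite coherence cost, while some
channels that detect coherence have an infinite one~\cite{TT}; for work costs,
see Ref.~\cite{Alexander}. Zeng showed for qubits that the advantage of GPO
requires knowledge of the phase of the input~\cite{Zeng}. When work is free, any
non-covariant channel is a source of coherence~\cite{Marvian20}, but here work is
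the quantity being counted. Generation by elementary steps has been studied within
thermal operations~\cite{LAP,HM} and for symmetric unitaries~\cite{Marvian22}. We
know of no earlier result on the reliability of circuits lying between TO and GPO.
Proofs are given in the Appendices.

\head{Quantum thermodynamics}%
All systems are finite dimensional, composite systems are noninteracting, and
logarithms are natural. We fix $0<\beta<\infty$ and write $\gamma=e^{-\beta H}$
and $\tau=\gamma/\Tr\gamma$. The class TO is the closure of the channels obtained
by appending a thermal ancilla, applying an energy-conserving unitary, and
discarding a subsystem. Its members are Gibbs preserving and covariant under time
translations.

We use the battery model of Ref.~\cite{WRTT}. The battery for dimensionless work
$w>0$ is a qubit whose energy eigenstate $\ket1$ has thermal weight $e^{-w}$. For
a class $\mathbb O$, the optimal error is
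$\mE_{\mathbb O}(\rho;w)=1-\sup_{\Lambda\in\mathbb O}\bra1\Lambda(\rho)\ket1$. The
reliability function $B_{\mathbb O}(\rho;r)$ is the supremum of
$\liminf_n-\frac1n\log\mE_{\mathbb O}(\rho^{\otimes n};w_n)$ over sequences with
$\liminf_n w_n/n\ge r$. The zero-rate exponent is obtained by taking $w_n=w$
constant and then $w\to\infty$.

We need the following results of Ref.~\cite{WRTT}. First,
\begin{equation}\label{eq:test}
\mE_\GPO(\rho;w)=\min_{\substack{0\le M\le I\\ \Tr[\tau M]\le e^{-w}}}\Tr[\rho(I-M)],
\end{equation}
and $\mE_\TO(\rho;w)$ is the same minimum over tests with $[M,H]=0$. Second,
\begin{equation}\label{eq:exp}
\begin{aligned}
B_\GPO(\rho;r)&=\sup_{0<\alpha<1}\tfrac{1-\alpha}{\alpha}\big(\pD_\alpha(\rho\|\tau)-r\big),\\
B_\TO(\rho;r)&=\sup_{0<\alpha<1}\tfrac{1-\alpha}{\alpha}\big(\sD_\alpha(\rho\|\tau)-r\big).
\end{aligned}
\end{equation}
Here $(\alpha-1)\pD_\alpha=\log\Tr[\rho^\alpha\tau^{1-\alpha}]$ and
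$(\alpha-1)\sD_\alpha=\log\Tr[(\tau^{s}\rho\tau^{s})^\alpha]$ with
$s=\frac{1-\alpha}{2\alpha}$. The zero-rate exponents are the relative entropy
$D(\tau\|\rho)$ for GPO and, for TO, the star divergence~\cite{Keyl,AD,LB}
\begin{equation}
D^\star(\tau\|\rho)=\lim_{\alpha\to0}\tfrac{1-\alpha}{\alpha}\sD_\alpha(\rho\|\tau).
\end{equation}
Third, thermal operations increase neither $\sD_\alpha(\cdot\|\tau)$, for any
$\alpha>0$, nor $D^\star(\tau\|\cdot)$.

\head{Thermal operations with gates}%
Let $\mbG$ be a set of Gibbs-preserving channels, called gates. A \emph{circuit}
is a finite composition of thermal operations and channels $\Gamma\otimes\id$ with
$\Gamma\in\mbG$. We write $\TO[\mbG]$ for the closure of the set of circuits, so
that $\TO\subseteq\TO[\mbG]\subseteq\GPO$. No catalyst, pure ancilla, or borrowed
work is supplied.

The obvious use of small gates fails. Suppose that the same measurement is
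applied to each block of $k$ copies. By data processing and monotonicity in
$\alpha$, the outcomes have R\'enyi divergence at most
$k\sD_{\max\{\alpha,1/2\}}(\rho\|\tau)$ per block. By Eq.~\eqref{eq:exp}, this
gives no advantage over TO at any rate $r\ge\sD_{1/2}(\rho\|\tau)$, however large
$k$ is.

Our gates instead retain part of the coherence. Call $Z$ a \emph{filter} if
$Z^\dagger Z\le I$, $Z^\dagger Z\ne I$, and $Z\gamma Z^\dagger\le\gamma$. It
defines the Gibbs-preserving channel
\begin{equation}\label{eq:gate}
\Gamma_Z(X)=ZXZ^\dagger+\Tr[(I-Z^\dagger Z)X]\,\xi_Z,
\end{equation}
where $\xi_Z$ is the state proportional to $\gamma-Z\gamma Z^\dagger$.

\head{Error exponent with a two-qubit gate}%
Take two qubits with energy gap $\omega>0$, put $q=e^{-\beta\omega}$, and let
\begin{equation}\label{eq:Z2}
\begin{gathered}
Z=\kb{10}{10}+\kb{00}{01}+\kb{01}{\phi},\\
\ket\phi=(\sqrt q\,\ket{00}+\ket{11})/\sqrt{1+q}.
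\end{gathered}
\end{equation}
This partial isometry satisfies $Z\gamma Z^\dagger=q(I-\kb{11}{11})\le\gamma$. We
call its gate $\Gamma_\omega$.

\begin{thm}\label{thm:two}
Suppose that all differences of eigenvalues of $H$ are integer multiples of
$\omega$. There is a sequence $\delta_n=O(\log n)$ such that, for all $\rho$, $n$,
and $w>0$,
\begin{equation}\label{eq:two}
\mE_{\TO[\Gamma_\omega]}(\rho^{\otimes n};w)\le\mE_\GPO(\rho^{\otimes n};w+\delta_n).
\end{equation}
Consequently $B_{\TO[\Gamma_\omega]}(\rho;r)=B_\GPO(\rho;r)$ for all $r>0$, and
the zero-rate exponent of $\TO[\Gamma_\omega]$ is $D(\tau\|\rho)$.
\end{thm}

The gate depends on neither the state nor the rate. Read backwards, $Z$ lets a
component of a wave function keep its energy, gain $\omega$, or take one step of a
random walk for which the Boltzmann factor is a martingale. Stopping this walk
suitably, as in a Skorokhod embedding~\cite{Obloj}, spreads a sharp energy into
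the energy distribution of the optimal test. Run forwards, the circuit focuses the
accepted part of the input onto sharp energies, where a thermal operation collects
the work.

Some resonance condition is needed for a single gate. Every channel in
$\TO[\Gamma_\omega]$ is covariant under the time translation by $2\pi/\omega$. For
a qubit whose gap is an irrational multiple of $\omega$, the resulting test must
then commute with the total energy, and the gate is useless.

\head{Number of gates}%
Theorem~\ref{thm:two} does not limit the number of gates, and our proof spends
many of them to avoid pure ancillas. To count gates, we allow a \emph{borrowed
ancilla}: the protocol may take any system in an energy eigenstate, of thermal
weight $e^{-v}$, and must then charge the battery for $w+v$ to be credited with
work $w$. Let $B^{(T_n)}_{\mbG}(\rho;r)$ be the reliability function of such
protocols when the circuit on $n$ copies contains at most $T_n$ gates.

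\begin{thm}\label{thm:count}
Let $r>0$.
(a) Under the hypothesis of Theorem~\ref{thm:two}, there is a constant $\nu$ such
that $B^{(\nu n)}_{\Gamma_\omega}(\rho;r)=B_\GPO(\rho;r)$ for all $\rho$.
(b) For any $H$ and $\rho$, any finite set $\mbG$ of gates, and any $T_n=o(n)$, we
have $B^{(T_n)}_{\mbG}(\rho;r)=B_\TO(\rho;r)$.
\end{thm}

In this setting, the advantage of GPO requires the symmetry to be broken a
constant number of times per copy, but never on more than two qubits at once.

\head{One-shot performance}%
Theorem~\ref{thm:two} uses permutation symmetry and loses $O(\log n)$ work. A
slightly larger gate removes both features. Consider five levels
$\ket\circ,\ket0,\ket1,\ket2,\ket3$ with energies $0,0,\omega,2\omega,3\omega$.
Put $c=1+q+q^{-1}$ and $C=1+c=(1+q)^2/q$, and define
\begin{equation}\label{eq:Z5}
\begin{gathered}
Z=\kb\circ\circ+\kb ba+q\,\kb{b^\perp}{a^\perp},\\
\ket a=\tfrac{\ket0+\sqrt c\ket2}{\sqrt C},\qquad
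\ket{a^\perp}=\tfrac{\sqrt c\ket0-\ket2}{\sqrt C},\\
\ket b=\tfrac{\sqrt c\ket1+\ket3}{\sqrt C},\qquad
\ket{b^\perp}=\tfrac{\ket1-\sqrt c\ket3}{\sqrt C}.
\end{gathered}
\end{equation}
This is a filter (Appendix~\ref{app:five}). We call its gate $\Theta_\omega$ and
write $\Theta=\{\Theta_\omega\}_{\omega>0}$.

\begin{thm}\label{thm:oneshot}
For every Hamiltonian, every state $\rho$, and every $w>0$,
\begin{equation}
\mE_{\TO[\Theta]}(\rho;w)\le\mE_\GPO(\rho;w+\log4).
\end{equation}
If all differences of eigenvalues of $H$ are integer multiples of $\omega$, the
same holds for $\TO[\Theta_\omega]$ with $\log4$ replaced by
$2\log(1+e^{\beta\omega})$.
\end{thm}

The error does not increase at all, so the bound also covers zero-error
extraction. It shows that $\TO[\Theta]$ has the reliability function and the
zero-rate exponent of GPO for every Hamiltonian.

\head{Gates that do not help}%
In Ref.~\cite{WRTT}, the star divergence describes the zero-rate endpoint of the
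reliability function. Its monotonicity turns out to control the whole curve.

\begin{thm}\label{thm:star}
For any set $\mbG$ of Gibbs-preserving channels, of any sizes, the following are
equivalent.

(i) $B_{\TO[\mbG]}(\rho;r)=B_\TO(\rho;r)$ for all systems, all states $\rho$, and
all $r>0$.

(ii) For every $\Gamma\in\mbG$ and every system $R$, the channel
$\Gamma\otimes\id_R$ does not increase $D^\star(\tau\|\cdot)$ on full-rank states.

Condition (ii) holds for every Gibbs-preserving $\Gamma$ with
$\Gamma=\Gamma\circ\mathcal P$, where $\mathcal P$ dephases the input between its
energy eigenspaces.
\end{thm}

Condition (ii) thus describes the largest set of gates that can be added to TO
without changing any reliability function. The last statement covers the channel
of Ref.~\cite{FOR}, which turns $\ket1$ into $\ket+$. Unlimited use of all such
channels leaves the sandwiched exponent in place. This parallels the asymmetry
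between creating and detecting coherence found in Ref.~\cite{TT}.

\head{Absence of a universal gate set}%
One might suspect that small gates simply generate GPO. They do not, even if all
covariant Gibbs-preserving channels are free.

\begin{thm}\label{thm:nogo}
Let $\mbG_d$ consist of all covariant Gibbs-preserving channels, together with all
Gibbs-preserving channels whose input and output dimensions are at most $d$. For
every $d$, some Gibbs-preserving channel on a system of dimension $4d^2+3$ lies
outside $\TO[\mbG_d]$.
\end{thm}

The obstruction is a monotone built from a function that is matrix monotone of
order $2d^2$ but not operator monotone.

\head{Discussion}%
The reliability gap of Ref.~\cite{WRTT} is not caused by the large non-covariant
channels that GPO contains. Gates of dimension at most five reproduce it, although
bounded gates generate only part of GPO. What a gate needs in order to help is the
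ability to increase the star divergence.

We have assumed exact gates and unrestricted thermal operations between them, and
we make no claim about the cost of building the gates. It remains open how noise
in the gates affects the exponent, how the exponent depends on the number of gates
per copy, and whether the constant $\log4$ can be lowered.

\clearpage
\onecolumngrid
\appendix
\setcounter{thm}{0}
\renewcommand{\thethm}{S.\arabic{thm}}
\begin{center}{\large\bf Appendices}\end{center}

\section{Preliminaries}

To bound a success probability from below, it suffices to follow one Kraus
operator of a circuit. Here we set up a calculus for such operators.
Appendix~\ref{app:protocols} turns them into protocols.

\subsection{Words}

A \emph{graded space} is a finite-dimensional Hilbert space with a Hamiltonian. We
write $\Pi_E$ for its spectral projectors, and use primes for objects belonging to
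an output space $\mS'$. A linear map between graded spaces is \emph{conserving} if
it intertwines their Hamiltonians.

An \emph{idle level} of a filter $Z$ on a system $G$ is an energy eigenvector
$\ket\circ$ with $Z\ket\circ=Z^\dagger\ket\circ=\ket\circ$. For Eq.~\eqref{eq:Z2}
it is $\ket{10}$. We shift the Hamiltonian of $G$ so that $\ket\circ$ has energy
zero. Since $\xi_Z\ket\circ=0$, we have
\begin{equation}\label{eq:idle}
\Gamma_Z^\dagger(\kb\circ\circ)=\kb\circ\circ .
\end{equation}

Fix a set of filters with idle levels, and let $\mbG$ be the set of their gates. A
\emph{word of length $T$} from $\mS$ to $\mS'$ is an operator
\begin{equation}\label{eq:word}
K=A_T\,(I_{\mN_T}\otimes Z_T)\,A_{T-1}\cdots A_1\,(I_{\mN_1}\otimes Z_1)\,A_0 .
\end{equation}
Here each $Z_t$ is one of the filters, acting on a system $G_t$, the $\mN_t$ are
graded spaces, and the $A_t$ are conserving contractions.

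Words are closed under products and under tensoring with an identity. In
particular, a common shift of input and output energies preserves them. They are
also closed under direct sums. Indeed, the identity is a word of length one in any
filter, because of the idle level. Two words can therefore be padded until they
use the same sequence of filters, and then summed factor by factor. With a single
filter, the direct sum has the larger of the two lengths. Limits of words have the
same closure properties.

\subsection{Energy profiles}

Let $X$ be a linear map from a Hilbert space into a graded space. Its
\emph{profile} is the family of positive operators $\mu_X(E)=X^\dagger\Pi_EX$. The
next lemma is the matrix form of the fact that a pure state is determined, up to
conserving unitaries, by its energy distribution~\cite{GS}.

\begin{lem}\label{lem:profile}
If $X$ and $Y$ have the same domain and $\mu_Y(E)\le\mu_X(E)$ for all $E$, then
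$Y=AX$ for a conserving contraction $A$.
\end{lem}

\begin{proof}
On the eigenspace of energy $E$, set $A\,\Pi_EXv=\Pi_EYv$, and set $A=0$ on the
orthogonal complement of these vectors. This is well defined and contractive
because $\|\Pi_EYv\|\le\|\Pi_EXv\|$.
\end{proof}

The proof also applies to spaces with countably many finite-dimensional
eigenspaces.

\section{From words to protocols}\label{app:protocols}

\subsection{The circuit of a word}

Let $K:\mS\to\mS'$ be the word \eqref{eq:word}. Put
$G=G_1\otimes\cdots\otimes G_T$, and write $\ket\circ$ for the product of the idle
levels. Let $\mathcal D_t$ be a new copy of the domain of $A_t$, and define the
workspace
\[
\mW=\mS'\oplus\bigoplus_{t=1}^T\mN_t\oplus\bigoplus_{t=0}^T\mathcal D_t .
\]
We regard $\mS$, $\mS'$, $\mathcal D_t$, and $\mN_t\otimes G_t$ as mutually
orthogonal subspaces of $(\mS\oplus\mW)\otimes G$, with all unmentioned gate
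registers idle. The map $x\mapsto A_tx\oplus(I-A_t^\dagger A_t)^{1/2}x$, with its
second component in $\mathcal D_t$, is a conserving isometry whose range is
orthogonal to its domain. Let $U_t$ be the conserving unitary that exchanges this
domain and range through the isometry and is the identity elsewhere. A component
placed in $\mathcal D_t$ is not moved by later factors. Hence, for $v\in\mS$,
\begin{equation}\label{eq:branch}
U_TZ_TU_{T-1}\cdots Z_1U_0\,v=Kv\oplus g,\qquad g\in\textstyle\bigoplus_t\mathcal D_t .
\end{equation}

To place this in a physical system, let $R_J=\mathbb C^J\oplus\mW$, with energy
zero on $\mathbb C^J$. Fix an energy eigenvector $\ket s$ of $\mS$, and lower the
energies of the summand $\mW$ of $R_J$ by the energy of $\ket s$. Then
$\ket s\otimes\mW\subset\mS\otimes R_J$ is a graded copy of the workspace. For
$1\le j\le J$, \emph{round $j$} is the circuit on $\mS\otimes R_J\otimes G$ that
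alternates the unitaries $U_t$ with the gates $\Gamma_{Z_t}$. In it, $\mS$ is
identified with $\mS\otimes\ket j$, and each $U_t$ is extended by the identity.
The operator in Eq.~\eqref{eq:branch} is one of its Kraus operators.

\begin{lem}\label{lem:borrow}
Let $K:\mS\to\mS'$ be a word of length $T$, and let $w>0$ satisfy
$\Tr\gamma'\le e^{-w}\Tr\gamma$. Then a protocol with a borrowed ancilla and $T$
gates extracts work $w$ from $\rho$ with error at most $1-\Tr[K\rho K^\dagger]$.
\end{lem}

\begin{proof}
Borrow $R_1\otimes G$ in the zero-energy state $\ket{j=1}\ket\circ$, of thermal
weight $e^{-v}$, and run round $1$. The projector onto the copy of $\mS'$ commutes
with the total Hamiltonian. Its thermal weight is
$e^{-v}\Tr\gamma'/\Tr\gamma\le e^{-v-w}$, and by Eq.~\eqref{eq:branch} it accepts
the output with probability at least $\Tr[K\rho K^\dagger]$. Now apply the TO form
of Eq.~\eqref{eq:test}.
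\end{proof}

\subsection{Removing the pure ancilla}

\begin{lem}\label{lem:free}
If $K:\mS\to\mS$ is a limit of words, then some $\Lambda\in\TO[\mbG]$ satisfies
$\Lambda(\rho)\ge K\rho K^\dagger$ for all states $\rho$.
\end{lem}

\begin{proof}
The channels on $\mS$ that belong to $\TO[\mbG]$ form a compact set, so we may
assume that $K$ is a word. End round $j$ by exchanging $\mS'\otimes\ket\circ$ with
$\mS\otimes\ket j\ket\circ$. Let $\Xi$ be the circuit on $\mS\otimes G$ that
appends $R_J$ in its thermal state, runs rounds $1,\dots,J$, and discards $R_J$.
Let $p$ be the thermal weight of $\mathbb C^J$. Then $p\to1$ as $J\to\infty$.

Consider the Kraus operator in which every gate acts by its filter. All factors
from rounds other than $j$, and their adjoints, act as the identity on
$\mS\otimes\ket j\ket\circ$. The compression of this Kraus operator to
$\mS\otimes\ket j\ket\circ$ is therefore $K$, for each $j$. This gives
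\begin{equation}\label{eq:Xi1}
\bra\circ\,\Xi(\rho\otimes\kb\circ\circ)\,\ket\circ\ge p\,K\rho K^\dagger .
\end{equation}
Write $\tau_G=\theta\kb\circ\circ+(1-\theta)\zeta$, where $\theta>0$ and $\zeta$
is a state supported on $\circ^\perp$. All the unitaries act as the identity on
$\mS\otimes\mathbb C^J\otimes\circ^\perp$, and by Eq.~\eqref{eq:idle} the gates
never leave $\circ^\perp$. So there is a state $\zeta'$ supported on $\circ^\perp$
with
\begin{equation}\label{eq:Xi2}
\Xi(\rho\otimes\zeta)\ge p\,\rho\otimes\zeta' .
\end{equation}

Now append thermal copies $G^{(1)},\dots,G^{(N)}$ of $G$ and a thermal copy
$\tilde\mS$ of $\mS$. For $l=1,\dots,N$ in turn, apply $\Xi$ to
$\mS\otimes G^{(l)}$ if $G^{(1)},\dots,G^{(l-1)}$ all lie in $\circ^\perp$, and to
$\tilde\mS\otimes G^{(l)}$ otherwise. This is a circuit, since it is $\Xi$
conjugated by an energy-conserving controlled swap. Finally discard everything
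except $\mS$.

The initial state is a mixture in which $G^{(l)}$ is the first idle copy with
probability $\theta(1-\theta)^{l-1}$. For this component, use Eq.~\eqref{eq:Xi2}
in the first $l-1$ steps and Eq.~\eqref{eq:Xi1} in step $l$. Later steps use
$G^{(l)}$ only as a control, and they leave $\mS$ alone when it is idle. The
output is therefore at least $p^N\big(1-(1-\theta)^N\big)K\rho K^\dagger$. Let
$J\to\infty$ and then $N\to\infty$, and use compactness.
\end{proof}

To apply this lemma, we use a bath to fit the output space of a word inside its
input space.

\begin{lem}\label{lem:work}
Let $\mS=(\mH,H)$, let $H^+$ be obtained by rounding the eigenvalues of $H$ up to
$\omega\mathbb Z$, and let $\delta\ge\|H^+-H\|$. Let $\mS'$ have spectrum in
$\omega\mathbb Z$. Suppose that $K:\mS\to\mS'$ and the identity map
$(\mH,H^+)\to\mS$ are limits of words. If $w>0$ and
$e^{\beta\delta}\Tr\gamma'\le e^{-w}\Tr\gamma$, then
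\[
\mE_{\TO[\mbG]}(\rho;w)\le1-\Tr[K\rho K^\dagger].
\]
\end{lem}

\begin{proof}
Measure energies in units of $\omega$, and put $q=e^{-\beta\omega}$. Note that
$\Tr\gamma^+\ge e^{-\beta\delta}\Tr\gamma>\Tr\gamma'$. Let $\mathcal B$ be a bath
with levels $k=0,\dots,L$ and degeneracies $\lceil Lq^{-k}\rceil$, which lie
between $Lq^{-k}$ and $(L+1)q^{-k}$. Let $D$ be the largest distance between an
eigenvalue of $H'$ and one of $H^+$. Let $P$ project onto the bath levels
$D\le k\le L-D$. Then $\Tr[P\tau_{\mathcal B}]\to1$ as $L\to\infty$.

At any energy $E$ that occurs in $\mS'\otimes P\mathcal B$, this space has
dimension at most $(L+1)q^{-E}\Tr\gamma'$, while $(\mH,H^+)\otimes\mathcal B$ has
dimension at least $Lq^{-E}\Tr\gamma^+$. For large $L$ there is thus a conserving
isometry $V$ from the first space into the second. We choose its range to be
spanned by products of eigenvectors of $H$ and $H_{\mathcal B}$. Then
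$Q=VV^\dagger$ commutes with $H+H_{\mathcal B}$, and
\[
\Tr[Q(\gamma\otimes\gamma_{\mathcal B})]
\le e^{\beta\delta}\Tr[Q(\gamma^+\otimes\gamma_{\mathcal B})]
\le e^{\beta\delta}\Tr\gamma'\,\Tr\gamma_{\mathcal B}
\le e^{-w}\Tr[\gamma\otimes\gamma_{\mathcal B}].
\]
By hypothesis, $V(K\otimes P)$ is a limit of words from $\mS\otimes\mathcal B$ to
itself. Apply the channel of Lemma~\ref{lem:free} to
$\rho\otimes\tau_{\mathcal B}$. The test $Q$ accepts the output with probability
at least $\Tr[K\rho K^\dagger]\Tr[P\tau_{\mathcal B}]$. Use the TO form of
Eq.~\eqref{eq:test} and let $L\to\infty$.
\end{proof}

\section{The two-qubit gate (Proof of Theorem~\ref{thm:two})}\label{app:two}

In this section, energies are in units of $\omega$ and words use the filter
\eqref{eq:Z2}.

\begin{lem}\label{lem:walk}
Let $\mS'$ have the single energy $0$. Let $\mS$ have at most $m$ distinct
energies, all integers in $[-D,D]$, where $D\ge1$. If $K:\mS\to\mS'$ is a
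contraction with
\[
K\gamma K^\dagger\le\epsilon I,\qquad \epsilon=\frac{1-q}{2m},
\]
then $K$ is a word of length $O(D)$. The implied constant depends only on $q$.
\end{lem}

\begin{proof}
Call a family $\mu(k)$ of positive operators on $\mS'$ \emph{reachable in $T$
steps} if $\mu\le\mu_{W^\dagger}$ for a word $W$ of length $T$ with output space
$\mS'$. The family with $I$ at $k=0$ and zero elsewhere is reachable in no steps.
By Lemma~\ref{lem:profile}, it suffices to reach
$\chi(k):=\mu_{K^\dagger}(k)=K\Pi_kK^\dagger$. The hypotheses give
\begin{equation}\label{eq:target}
\textstyle\sum_k\chi(k)\le I,\qquad \chi(-j)\le\epsilon q^{j}I .
\end{equation}

Suppose that $\mu_0+\mu_1+\mu_2$ is reachable in $T$ steps, where each $\mu_i$ is
positive. Choose maps $X_i$ into three orthogonal graded spaces such that
$X_0\otimes\ket{10}$, $X_1\otimes\ket{00}$, and $X_2\otimes\ket{01}$ have profiles
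$\mu_0$, $\mu_1$, and $\mu_2$. By Lemma~\ref{lem:profile}, their sum is the
adjoint of a word of length $T$. The operator $Z^\dagger$ sends the three basis
vectors to $\ket{10}$, $\ket{01}$, and $\ket\phi$. Hence
\[
\mu'(k)=\mu_0(k)+\mu_1(k-1)+\frac{\mu_2(k-1)+q\,\mu_2(k+1)}{1+q}
\]
is reachable in $T+1$ steps. In each step, then, any positive part of the profile
may stay, move up by one, or follow the random walk $(S_t)$ that moves up with
probability $1/(1+q)$ and down with probability $q/(1+q)$.

For each energy $-j\le0$ of $\mS$, reserve the part $I/m$ of the initial profile
and let it walk until it hits $-j$ or $1$. Since $q^{S_t}$ is a martingale, it
hits $-j$ first with probability $(1-q)/(q^{-j}-q)\ge(1-q)q^j$. The probability
that it has not stopped after $T$ steps is at most
\[
\Pr[S_T\le0]\le\mathbb E\,q^{S_T/2}=\Big(\frac{2\sqrt q}{1+q}\Big)^T ,
\]
where $S_T$ refers to the unstopped walk. This is at most $(1-q)q^D/2$ for some
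$T=O(D)$. At that time the profile has total mass $I$ and is supported in
$[-D,1]$. At each energy $-j\le0$ of $\mS$ it is at least
$\epsilon q^jI\ge\chi(-j)$.

Leave $\chi(-j)$ at each $-j\le0$, and move everything else up to energy $1$. By
Eq.~\eqref{eq:target}, the mass at $1$ is now
$I-\sum_{k\le0}\chi(k)\ge\sum_{k\ge1}\chi(k)$. Finally, move the part $\chi(k)$ up
to $k$ for each $k\ge1$. These two stages take at most $2D+1$ steps.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Shift $H$ so that its spectrum lies in $\{0,\dots,N\}$, and let $d=\dim\mH$. Put
$m=nN+1$, $\epsilon=(1-q)/(2m)$, and
\[
\delta_n=\log\frac{2(n+1)^{d^2}}{\epsilon q},\qquad w'=w+\delta_n .
\]
Let $M$ attain $\mE_\GPO(\rho^{\otimes n};w')$ in Eq.~\eqref{eq:test}. By
averaging, we may take it to be permutation invariant. Schur--Weyl duality gives
\[
\mH^{\otimes n}=\bigoplus_\lambda\mathcal U_\lambda\otimes\mathcal V_\lambda,\qquad
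\gamma^{\otimes n}=\bigoplus_\lambda\gamma_\lambda\otimes I,\qquad
M=\bigoplus_\lambda M_\lambda\otimes I,\qquad
\dim\mathcal U_\lambda\le(n+1)^{d^2}.
\]
Let $t_\lambda=\Tr[(M_\lambda+e^{-w'}I)\gamma_\lambda]$, and let $k_\lambda$ be
the largest integer with $\epsilon q^{k_\lambda}\ge t_\lambda$. Since
$e^{-w'}q^{nN}\le t_\lambda\le2(n+1)^{d^2}$, we have $|k_\lambda|=O(n+w)$.

Let $\mS'$ be the space $\mH^{\otimes n}$ with the constant energy $k_\lambda$ on
block $\lambda$. We have
$M_\lambda^{1/2}\gamma_\lambda M_\lambda^{1/2}\le t_\lambda I\le\epsilon q^{k_\lambda}I$.
So Lemma~\ref{lem:walk} applies to each $M_\lambda^{1/2}$ after shifting energies
by $k_\lambda$. Tensoring with identities and taking the direct sum, we find that
$M^{1/2}:\mH^{\otimes n}\to\mS'$ is a word of length $O(n+w)$. Moreover,
\begin{equation}\label{eq:weight}
\Tr\gamma'\le(n+1)^{d^2}\sum_\lambda\dim\mathcal V_\lambda\,\frac{t_\lambda}{\epsilon q}
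\le\frac{2(n+1)^{d^2}}{\epsilon q}\,e^{-w'}\Tr\gamma^{\otimes n}
=e^{-w}\Tr\gamma^{\otimes n}.
\end{equation}
Lemma~\ref{lem:work} with $\delta=0$ now gives Eq.~\eqref{eq:two}.

Since $\delta_n=o(n)$ and $\TO[\Gamma_\omega]\subseteq\GPO$, the reliability
functions agree for $r>0$. The zero-rate exponent is at most $D(\tau\|\rho)$ by
the same inclusion. By Eq.~\eqref{eq:two} it is at least
$\sup_{r>0}B_\GPO(\rho;r)=\sup_{0<\alpha<1}\pD_{1-\alpha}(\tau\|\rho)=D(\tau\|\rho)$.
\end{proof}

\section{The five-level gate (Proof of Theorem~\ref{thm:oneshot})}\label{app:five}

We first check that Eq.~\eqref{eq:Z5} defines a filter. It is a nonunitary
contraction. Put $x=1+q+q^2+q^3$ and $y=\sqrt c\,(1-q^2)$. In the bases
$(a,a^\perp)$ and $(b,b^\perp)$, the restrictions of $C\gamma$ are respectively
\[
\begin{pmatrix}x&y\\y&x/q\end{pmatrix}\qquad\text{and}\qquad
\begin{pmatrix}x&qy\\qy&qx\end{pmatrix}.
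\]
Conjugation by $\mathrm{diag}(1,q)$ takes the first matrix to the second. Hence
$Z\gamma Z^\dagger$ is the restriction of $\gamma$ to the levels $\circ,1,3$.

In the next two lemmas, energies are integers in units of $\omega$ and words use
the filter \eqref{eq:Z5}. The first adapts the argument of Belovs and
Yolcu~\cite{BY}, in which a catalyst vector of vanishing norm is reused many
times. Our choice of gates was guided by operator theory on the
annulus~\cite{Agler,Tsikalas}, but we use no result from it.

\begin{lem}\label{lem:potential}
Let $K:\mS\to\mS'$ be a contraction. Suppose that there are operators $F_k\ge0$ on
$\mS'$ with $\sum_{k\in\mathbb Z}\|F_k\|<\infty$ and
\begin{equation}\label{eq:potential}
\Pi'_k-K\Pi_kK^\dagger=cF_{k-1}+F_{k-3}-F_k-cF_{k-2}\qquad(k\in\mathbb Z).
\end{equation}
Then $K$ is a limit of words.
\end{lem}

\begin{proof}
Let $\mN=\ell^2(\mathbb Z)\otimes\mS'$, where all of $\ket k\otimes\mS'$ is given
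energy $k$. Define the bounded map $L=\sum_k\ket k\otimes(CF_k)^{1/2}$ from $\mS'$
to $\mN$. The profiles of $L\otimes\ket b$ and $L\otimes\ket a$ are
$cF_{k-1}+F_{k-3}$ and $F_k+cF_{k-2}$. For $0\le t\le T$, define
$X_t:\mS'\to(\mS'\oplus\mS\oplus\mN)\otimes G$ by
\[
X_tv=\Big(\sqrt{1-t/T}\,v\oplus\sqrt{t/T}\,K^\dagger v\Big)\otimes\ket\circ
+T^{-1/2}Lv\otimes\ket b .
\]
The operator $Z^\dagger$ fixes $\ket\circ$ and sends $\ket b$ to $\ket a$. So
Eq.~\eqref{eq:potential} says that $Z^\dagger X_t$ and $X_{t+1}$ have the same
profile. By Lemma~\ref{lem:profile}, $X_{t+1}=A_tZ^\dagger X_t$ for conserving
contractions $A_t$.

Let $\iota v=v\otimes\ket\circ$, and let $\pi$ be the projection onto
$\mS\otimes\ket\circ\cong\mS$. Both maps are conserving,
$\|X_0-\iota\|=T^{-1/2}\|L\|$, and $\pi X_T=K^\dagger$. Therefore
\[
\big\|K^\dagger-\pi A_{T-1}Z^\dagger\cdots A_0Z^\dagger\iota\big\|\le T^{-1/2}\|L\| .
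\]
The product only visits energies within $3T$ of the spectrum of $\mS'$. We can
thus truncate $\mN$ to finite dimension without changing it, and it is then the
adjoint of a word.
\end{proof}

\begin{lem}\label{lem:filter}
(a) Every contraction $K:\mS\to\mS'$ with $CK\gamma K^\dagger\le\gamma'$ is a limit
of words.
(b) The identity map from a single level of energy $1$ to a single level of energy
$0$ is a limit of words.
\end{lem}

\begin{proof}
Define a decreasing function $\varphi:\mathbb Z\to(0,1)$ by
\[
\varphi(j)=\frac{q^{j-1}}{1+q}\quad(j\ge1),\qquad
\varphi(j)=1-\frac{q^{2-j}}{1+q}\quad(j\le2).
\]
The two formulas agree at $j=1,2$. Since
$z^3-cz^2+cz-1=(z-1)(z-q)(z-q^{-1})$, the left side of the next identity vanishes
for $j\ge1$ and for $j\le-1$. Evaluating it at $j=0$ gives
\[
c\varphi(j+1)+\varphi(j+3)-\varphi(j)-c\varphi(j+2)=\frac{(1-q)^2}{q}\,\delta_{j0}.
\]
Consequently Eq.~\eqref{eq:potential} is solved by
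\[
F_k=\frac{q}{(1-q)^2}\Big[\varphi(H'-k)-K\varphi(H-k)K^\dagger\Big].
\]
If $KK^\dagger=I$, then $\|F_k\|=O(q^{|k|})$, and only positivity remains to be
checked. In case (b) it holds because $\varphi$ is decreasing.

In case (a), we may replace $K$ by $tK$ with $t\uparrow1$, and so assume that
$CK\gamma K^\dagger<\gamma'$. Add to $\mS$ a copy of $\mS'$ placed at one very
high energy, and extend $K$ to it by $(I-KK^\dagger)^{1/2}$. The hypothesis still
holds, and the original $K$ is recovered by a conserving inclusion. So we may
assume that $KK^\dagger=I$.

The odds of $\varphi$ satisfy
\[
q^{1-j}\frac{\varphi(j)}{1-\varphi(j)}=
\begin{cases}(1+q-q^{j-1})^{-1},&j\ge1,\\ (1+q-q^{2-j})/q,&j\le2,\end{cases}
\]
and both expressions lie between $1/(1+q)$ and $(1+q)/q=C/(1+q)$. With
$h(z)=z/(1+z)$ and $z_j=q^{j-1}/(1+q)$, this means that
$h(z_j)\le\varphi(j)\le h(Cz_j)$. The function $h$ is operator concave and operator
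monotone, and $K^\dagger$ is an isometry. With $u=q^{-k-1}/(1+q)$ we obtain
\[
K\varphi(H-k)K^\dagger\le Kh(Cu\gamma)K^\dagger\le h(CuK\gamma K^\dagger)
\le h(u\gamma')\le\varphi(H'-k).
\]
Thus $F_k\ge0$, and Lemma~\ref{lem:potential} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:oneshot}]
Fix $\omega$, and let $H^-\le H\le H^+$ be the roundings of $H$ to
$\omega\mathbb Z$. In the commensurate case, shift $H$ so that $H^\pm=H$, and set
$\delta=0$. In the general case, set $\delta=\omega$ and allow all gates in
$\Theta$. By Lemma~\ref{lem:filter}(b), the gate $\Theta_{\omega'}$ lowers a
single level by $\omega'$, for any $\omega'>0$. Taking direct sums, the identity
maps $(\mH,H^+)\to(\mH,H)\to(\mH,H^-)$ are limits of words in both cases.

Put $w'=w+\log(C/q)+2\beta\delta$, and let $M$ attain $\mE_\GPO(\rho;w')$. Let
$\mS'$ be the support of $M$. Define $\gamma'$ on it by rounding each eigenvalue
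of $CM^{1/2}\gamma^-M^{1/2}$ up to an integer power of $q$. By
Lemma~\ref{lem:filter}(a), $M^{1/2}$ is a limit of words from $(\mH,H^-)$ to
$\mS'$, and hence from $(\mH,H)$ to $\mS'$. Also
\[
e^{\beta\delta}\Tr\gamma'\le\frac Cq\,e^{2\beta\delta}\Tr[M\gamma]\le e^{-w}\Tr\gamma .
\]
Lemma~\ref{lem:work} shows that work $w$ can be extracted with error at most
$\mE_\GPO(\rho;w')$. Since $C/q=(1+e^{\beta\omega})^2$, this proves the
commensurate statement. For the general one, let $\omega\to0$. Then
$w'\to w+\log4$, and $\mE_\GPO$ is continuous in the work, as one sees by
rescaling the test in Eq.~\eqref{eq:test}.
\end{proof}

\section{The star divergence (Proof of Theorem~\ref{thm:star})}\label{app:star}

For $A>0$ and a projector $P$, let $A_P$ be the compression of $A$ to the range of
$P$. For a positive definite weight $g$ and for $Y>0$, define
\[
\ell_g(A)=\int_0^\infty\log\det A_{\{g>x\}}\,dx,\qquad \Phi_g(Y)=\ell_g(Y^{-1}),
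\]
where $\{g>x\}$ is a spectral projector and an empty determinant equals $1$. By
Cauchy interlacing,
\begin{equation}\label{eq:interlace}
0\le\log\det A_P\le\log\det A_{P'}\qquad\text{if }A\ge I\text{ and }P\le P'.
\end{equation}

Order an eigenbasis of $\tau$ so that $\tau_1\ge\tau_2\ge\cdots$. Let $m_i$ be the
leading principal minors of a full-rank state $\sigma$ in this basis, with
$m_0=1$. Audenaert and Datta~\cite[Theorems 2 and 3]{AD} showed that
$D^\star(\tau\|\sigma)=\sum_i\tau_i\log(\tau_im_{i-1}/m_i)$. Summation by parts
turns this into
\begin{equation}\label{eq:AD}
D^\star(\tau\|\sigma)=\ell_\tau(\tau)-\ell_\tau(\sigma).
\end{equation}

\begin{lem}\label{lem:dual}
If a channel $\Lambda$ with $\Lambda(\tau)=\tau'$ does not increase the star
divergence on full-rank states, then
$\Phi_\tau(\Lambda^\dagger(Y))\le\Phi_{\tau'}(Y)$ for all $Y>0$.
\end{lem}

\begin{proof}
We claim that, on any system,
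\begin{equation}\label{eq:variational}
-\Phi_\tau(Y)=\min_\sigma\big\{D^\star(\tau\|\sigma)+\log\Tr[\sigma Y]\big\},
\end{equation}
where $\sigma$ ranges over full-rank states. Write $Y^{-1}=LL^\dagger$ with $L$
lower triangular in the ordered basis. Full-rank states $\sigma$ correspond
bijectively to full-rank states $\hat\sigma$ through
$\sigma=zL\hat\sigma L^\dagger$, and then $z=\Tr[\sigma Y]$. Leading principal
minors factorize under this triangular congruence, so
$\ell_\tau(\sigma)=\log z+\Phi_\tau(Y)+\ell_\tau(\hat\sigma)$. By
Eq.~\eqref{eq:AD}, the expression in braces equals
$D^\star(\tau\|\hat\sigma)-\Phi_\tau(Y)$. As $D^\star$ is nonnegative and vanishes
at $\hat\sigma=\tau$, the claim follows.

A Gibbs-preserving channel sends full-rank states to full-rank states. Therefore
\[
D^\star(\tau\|\sigma)+\log\Tr[\sigma\Lambda^\dagger(Y)]
\ge D^\star(\tau'\|\Lambda(\sigma))+\log\Tr[\Lambda(\sigma)Y]\ge-\Phi_{\tau'}(Y),
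\]
and minimizing over $\sigma$ proves the lemma.
\end{proof}

A test with small $\Phi$ can be replaced by one that commutes with the
Hamiltonian.

\begin{lem}\label{lem:round}
Let $H$ have $m$ distinct eigenvalues, let $0\le M\le I$ and $0<\eta<1$, and put
$Y=I-(1-\eta)M$. There is a projector $Q$ with $[Q,H]=0$ and
\[
\Tr[\tau Q]\le m\,\Phi_\tau(Y),\qquad I-Q\le e\,m\,(I-M+\eta I).
\]
\end{lem}

\begin{proof}
Let $\Pi$ project onto an eigenspace of $\tau$ with eigenvalue $t$. Let
$Q_\Pi\le\Pi$ be the spectral projector of $(Y^{-1})_\Pi$ for eigenvalues greater
than $e$. We have $Y^{-1}\ge I$, and $\Pi\le\{\tau>x\}$ for $x<t$. So
Eq.~\eqref{eq:interlace} gives
\[
\Phi_\tau(Y)\ge t\log\det(Y^{-1})_\Pi\ge t\,\Tr Q_\Pi=\Tr[\tau Q_\Pi].
\]
The projector $P=\Pi-Q_\Pi$ satisfies $\|Y^{-1/2}P\|^2\le e$, which is equivalent
to $P\le eY$. Now sum over $\Pi$, with $Q=\sum_\Pi Q_\Pi$.
\end{proof}

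\begin{proof}[Proof of Theorem~\ref{thm:star}]
Assume (ii). Every step of a circuit satisfies the hypothesis of
Lemma~\ref{lem:dual}, and its conclusion is preserved by composition and limits.
Let $\Lambda\in\TO[\mbG]$ map $n$ copies to the battery for $w_n$, with error
$\varepsilon_n$. Put $M=\Lambda^\dagger(\kb11)$ and $\eta=e^{-n^2}$. The operator
$Y=I-(1-\eta)M$ equals $\Lambda^\dagger(\kb00+\eta\kb11)$, so
\begin{equation}\label{eq:Phibound}
\Phi_{\tau^{\otimes n}}(Y)\le e^{-w_n}\log(1/\eta)=n^2e^{-w_n}.
\end{equation}
The number $m$ of energies is polynomial in $n$. If $\liminf_nw_n/n\ge r>0$, then
Lemma~\ref{lem:round} and the TO form of Eq.~\eqref{eq:test} give, for large $n$,
\begin{equation}\label{eq:compare}
\mE_\TO\big(\rho^{\otimes n};w_n-\log(mn^2)\big)\le e\,m\,(\varepsilon_n+e^{-n^2}).
\end{equation}
Neither the rate nor the exponent is reduced, which proves (i).

Assume (i), and let $\sigma'=(\Gamma\otimes\id_R)(\sigma)$. Applying the gate to
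every copy shows that
$B_\TO(\sigma;r)=B_{\TO[\mbG]}(\sigma;r)\ge B_\TO(\sigma';r)$. The quantity
$\frac{1-\alpha}\alpha\sD_\alpha(\sigma\|\tau)$ is nonincreasing in $\alpha$. This
is because it is the limit of the classical divergences
$\frac1nD_{1-\alpha}(\tau^{\otimes n}\|\mathcal P(\sigma^{\otimes n}))$, where
$\mathcal P$ dephases the total energy~\cite{WRTT}. By Eq.~\eqref{eq:exp},
$\sup_{r>0}B_\TO(\sigma;r)=D^\star(\tau\|\sigma)$, and likewise for $\sigma'$.
This proves (ii).

Finally, let $\Gamma=\Gamma\circ\mathcal P$. Suppose first that $H_R=0$, and omit
$\id_R$ and the thermal second arguments. Then $\mathcal P(\sigma)$ commutes with
the joint thermal state, so for $0<\alpha<1$,
\[
\sD_\alpha(\sigma)\ge\sD_\alpha(\mathcal P(\sigma))=\pD_\alpha(\mathcal P(\sigma))
\ge\pD_\alpha(\Gamma(\sigma))\ge\sD_\alpha(\Gamma(\sigma)).
\]
We used that $\mathcal P$ is a thermal operation, data processing for
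$\pD_\alpha$, and $\pD_\alpha\ge\sD_\alpha$. For general $H_R$, let $\hat\sigma$
be the state proportional to $\tau_R^s\sigma\tau_R^s$, where
$s=\frac{1-\alpha}{2\alpha}$. Then $\sD_\alpha(\sigma\|\tau\otimes\tau_R)$ differs
from $\sD_\alpha(\hat\sigma\|\tau\otimes I/\dim R)$ by a term that depends on
$\sigma$ only through its marginal on $R$. The gate preserves this marginal and
commutes with $\sigma\mapsto\hat\sigma$, so the same inequality holds. Multiply it
by $\frac{1-\alpha}{\alpha}$ and let $\alpha\to0$.
\end{proof}

\section{Counting gates (Proof of Theorem~\ref{thm:count})}

For a protocol $\Lambda$ that borrows an eigenstate $\ket u$ of thermal weight
$e^{-v}$, the success probability is $\Tr[\rho^{\otimes n}M]$ with
$M=\bra u\Lambda^\dagger(\kb11)\ket u$.

(a) If the protocol is credited with work $w$, Gibbs preservation gives
$\Tr[\tau^{\otimes n}M]\le e^{-w}$. So the exponent is at most $B_\GPO(\rho;r)$.
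Conversely, the definition of $B_\GPO(\rho;r)$ is unchanged if we require
$w_n\le nr$. For such a sequence, Appendix~\ref{app:two} gives a word of length
$O(n)$ satisfying Eq.~\eqref{eq:weight} with $w=w_n-\delta_n$. The implied
constant does not depend on $\rho$ or on the sequence. Lemma~\ref{lem:borrow}
turns the word into a protocol with error at most
$\mE_\GPO(\rho^{\otimes n};w_n)$.

(b) Only the upper bound needs proof. For $0<Y\le I$, the functional $\Phi$ has
the following properties.
\begin{enumerate}
\item $\Phi_{tg}(Y)=t\,\Phi_g(Y)$ for $t>0$, and
$\Phi_{g\otimes I_E}(Y\otimes I_E)=\dim E\cdot\Phi_g(Y)$.
\item If $g\le g'$ and $[g,g']=0$, then $\Phi_g(Y)\le\Phi_{g'}(Y)$.
\item If $V$ is an isometry with $g'V=Vg$, then
$\Phi_g(V^\dagger YV)\le\Phi_{g'}(Y)$.
\end{enumerate}
The first follows from the definition and the second from
Eq.~\eqref{eq:interlace}. The third follows from Eq.~\eqref{eq:interlace} and
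$(V^\dagger YV)^{-1}\le V^\dagger Y^{-1}V$, since $V$ maps the range of $\{g>x\}$
into that of $\{g'>x\}$.

Let $\Gamma:A\to A'$ be a gate with Stinespring isometry $A\to A'\otimes E$, and
put $\hat Y=(\Gamma^\dagger\otimes\id_R)(Y)$. The three properties give
\[
\Phi_{\tau_A\otimes\tau_R}(\hat Y)\le\Phi_{I_A\otimes\tau_R}(\hat Y)
\le\dim E\cdot\Phi_{I_{A'}\otimes\tau_R}(Y)
\le\dim E\,\|\tau_{A'}^{-1}\|\,\Phi_{\tau_{A'}\otimes\tau_R}(Y).
\]
As $\mbG$ is finite, each gate multiplies $\Phi$ by at most a constant
$\kappa\ge1$. Thermal operations do not increase $\Phi$, by
Lemma~\ref{lem:dual}, and the adjoint of every step preserves $0<Y\le I$.

Now take $Y=I-(1-\eta)M$ with $\eta=e^{-n^2}$. Property 3 for $V=I\otimes\ket u$
yields
\[
e^{-v}\Phi_{\tau^{\otimes n}}(Y)\le\kappa^{T_n}n^2e^{-w_n-v}.
\]
This is Eq.~\eqref{eq:Phibound} with $w_n-T_n\log\kappa$ in place of $w_n$. Since
$T_n=o(n)$, Eq.~\eqref{eq:compare} bounds the exponent by $B_\TO(\rho;r)$.
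\hfill$\square$

\section{No universal gate set (Proof of Theorem~\ref{thm:nogo})}

We follow Petz's proof of data processing~\cite{Petz} and keep track of the matrix
size that it needs. Related finite-order inequalities are studied in
Ref.~\cite{AKS}. Put $N=2d^2$. Hansen, Ji, and Tomiyama~\cite[Corollary 4]{HJT}
constructed a continuous function $f$ on $[0,\infty)$ that is matrix monotone of
order $N$ but not of order $N+1$. Subtracting a constant, we take $f(0)=0$, so
that $f\ge0$.

Let $\Delta(X)=\tau X\tau^{-1}$, a positive operator for the Hilbert--Schmidt
inner product, and put
\[
\|X\|_f^2=\big\langle X\tau^{1/2},f(\Delta)(X\tau^{1/2})\big\rangle .
\]
Call a Gibbs-preserving channel $\Lambda$ \emph{$f$-contractive} if
$\|\Lambda^\dagger(X)\|_f\le\|X\|_f$ for all $X$. This property is preserved by
composition and limits. In terms of the map
$V(X\tau'^{1/2})=\Lambda^\dagger(X)\tau^{1/2}$, it reads
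$V^\dagger f(\Delta)V\le f(\Delta')$. The Kadison--Schwarz inequality, applied to
$X^\dagger X$ and to $XX^\dagger$, gives
\[
V^\dagger V\le I,\qquad V^\dagger\Delta V\le\Delta' .
\]

If $\Lambda$ is covariant, then $\Delta V=V\Delta'$, and so
$V^\dagger f(\Delta)V=f(\Delta')^{1/2}V^\dagger Vf(\Delta')^{1/2}\le f(\Delta')$.
This covers thermal operations and covariant gates tensored with an identity.

Now let $\Gamma$ have input and output dimensions at most $d$. For
$\Gamma\otimes\id_R$, the relevant operators are $V\otimes I$,
$\Delta\otimes\Delta_R$, and $\Delta'\otimes\Delta_R$. After diagonalizing
$\Delta_R$, we must show that $V^\dagger f(y\Delta)V\le f(y\Delta')$ for all
$y>0$. We use Hansen's dilation argument~\cite{Hansen}. The matrix
\[
U=\begin{pmatrix}V&(I-VV^\dagger)^{1/2}\\(I-V^\dagger V)^{1/2}&-V^\dagger\end{pmatrix}
\]
is unitary and has size at most $N$. For $\epsilon>0$ and sufficiently large $t$,
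we have $U^\dagger(y\Delta\oplus0)U\le(y\Delta'+\epsilon I)\oplus tI$. Apply $f$,
take the upper left block, and let $\epsilon\to0$. This gives the claim, so every
channel in $\TO[\mbG_d]$ is $f$-contractive.

It remains to find a Gibbs-preserving channel that is not. By the choice of $f$
and continuity, there are matrices $0<A\le B$ of size $N+1$ and a vector $v$ with
$\bra vf(A)\ket v>\bra vf(B)\ket v$. On
$\mathbb C^{N+1}\oplus\mathbb C^{N+1}\oplus\mathbb C\ket\circ$, which has
dimension $4d^2+3$, choose the Hamiltonian with $\gamma=A\oplus B\oplus1$. The
operator $Z(x_1\oplus x_2\oplus x_3)=0\oplus x_1\oplus x_3$ is a filter. For
$X=\kb{0\oplus v\oplus0}{\circ}$, Eq.~\eqref{eq:gate} gives
$\Gamma_Z^\dagger(X)=\kb{v\oplus0\oplus0}{\circ}$. Hence
\[
\|\Gamma_Z^\dagger(X)\|_f^2=\frac{\bra vf(A)\ket v}{\Tr\gamma}
>\frac{\bra vf(B)\ket v}{\Tr\gamma}=\|X\|_f^2 ,
\]
and $\Gamma_Z\notin\TO[\mbG_d]$. \hfill$\square$

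\end{document}
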